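# A short proof of the global error bound for convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex polynomial on $\mathbb{R}^m$ of degree at most $d$ such that the inequality $f(x)\le 0$ has a solution. G. Li proved that $f$ has a Hölder type global error bound with exponent $1/((d-1)^m+1)$. We give a short, self-contained proof of this theorem, with the stronger exponent $1/d$. The proof applies one elementary estimate for polynomials of a single variable twice. It needs no Łojasiewicz inequality, recession analysis, induction on the dimension or separate treatment of the Slater condition.

## 1 Introduction

Consider the inequality
$$f(x)\le 0,\qquad x\in\mathbb{R}^m,$$
where $f$ is a convex polynomial of degree at most $d$, and suppose that its solution set $[f\le0]$ is nonempty. A global error bound estimates the distance from an arbitrary point $x$ to this set by the residual $[f(x)]_+=\max\{f(x),0\}$. The main theorem of Li [5, Theorem 4.2] states that, for some $\tau>0$,
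$$\operatorname{dist}(x,[f\le 0])\le\tau\big([f(x)]_+ +[f(x)]_+^{1/\kappa(m,d)}\big)\quad\text{for all }x\in\mathbb{R}^m, \tag{1.1}$$
where $\kappa(m,d)=(d-1)^m+1$.

The proof in [5] has two branches. If $\inf f<0$, it shows by recession analysis that $f$ is asymptotically well behaved, and then cites a theorem linking this property to Lipschitz type error bounds. If $\inf f=0$, it starts from Gwoździewicz's effective Łojasiewicz inequality [3], extends it to a level set using the first branch, removes recession directions by induction on $m$, and ends with a local-to-global lemma.

Other work improves parts of this scheme. Yang [9, Theorem 4.3] obtained the exponent $1/d$ near an isolated minimizer (we rely on the statement in [10, Proposition 2.3]). Yi, Li and Pong [10] recently proved local error bounds for convex polynomial systems, with exponent $1/d$ in the case of one inequality. It is also known that a convex polynomial is the sum of a coercive polynomial on a subspace and a linear function on its orthogonal complement. For this, see Slot, Steurer and Wiedmer [8, Theorem 1.3], Lee, Li and Pham [4, Lemma 2.5], and the earlier results in [2, 9]. The shortest route to (1.1) that we can assemble from these sources has four components, each with its own proof: the decomposition, Yang's local estimate, a local-to-global argument, and Robinson's bound [7] for the case $\inf f<0$.

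The aim of this paper is to replace all of them by one fact: a polynomial of degree at most $d$ that is bounded by $M$ on $[0,1]$ is $O(M|t|^d)$ for $|t|\ge1$. Used at $t=-1$, this fact shows that the slopes of the affine minorants of $f$ form an affine subspace. Used at $t=f(x)^{-1/d}$, it then gives the error bound. Our contribution is this argument. We claim no priority for the exponent $1/d$ or for the structure of convex polynomials.

The paper is organized as follows. Section 2 fixes notation and proves the one-variable estimate. Section 3 describes the set of slopes. Section 4 proves the error bound and then recovers the other theorems of [5] on convex polynomials. The complete proof of (1.1) consists of Lemma 2.1, Proposition 3.1, Corollary 3.1 and Theorem 4.1.

## 2 Preliminaries

Throughout, $m$ and $d$ are positive integers, and $\mathbb{R}^m$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. As in [5], we write $[f\le\lambda]=\{x:f(x)\le\lambda\}$, and $\Gamma_d(\mathbb{R}^m)$ is the set of convex polynomials on $\mathbb{R}^m$ of degree at most $d$. For $f\in\Gamma_d(\mathbb{R}^m)$, put
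$$A_f=\{a\in\mathbb{R}^m: f-\langle a,\cdot\rangle\text{ is bounded below}\}.$$
This is the domain of the conjugate function $f^*$. It is convex, because a convex combination of two functions that are bounded below is bounded below. It contains every gradient $\nabla f(z)$, because $f$ lies above its tangent planes.

The following lemma is a crude form of Chebyshev's classical bound on the growth of a polynomial outside an interval.

**Lemma 2.1.** *There is a constant $C\ge1$, depending only on $d$, with the following property. If $p$ is a polynomial on $\mathbb{R}$ of degree at most $d$ and $0\le p\le M$ on $[0,1]$, then*
$$p(t)\le CM|t|^d\quad\text{whenever }|t|\ge1.$$

*Proof.* Write $p(t)=\sum_{k=0}^d c_kt^k$. Both $\sum_k|c_k|$ and $\max_{[0,1]}|p|$ are norms on the finite dimensional space of such polynomials. Hence $\sum_k|c_k|\le C\max_{[0,1]}|p|$ for some $C=C(d)\ge1$. For $|t|\ge1$ we have $p(t)\le|t|^d\sum_k|c_k|$. □

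## 3 Affine minorants of a convex polynomial

In this section we make the first use of Lemma 2.1.

**Proposition 3.1.** *Let $f\in\Gamma_d(\mathbb{R}^m)$. Then $A_f$ is an affine subspace.*

*Proof.* Let $a,a'\in A_f$. Choose $\beta$ so large that $g:=f-\langle a,\cdot\rangle+\beta$ and $f-\langle a',\cdot\rangle+\beta$ are both nonnegative. The second condition says that $g\ge\langle a'-a,\cdot\rangle$. For any $x\in\mathbb{R}^m$, convexity gives $0\le g(tx)\le g(0)+g(x)$ for $t\in[0,1]$. Lemma 2.1 at $t=-1$ therefore yields
$$\langle a-a',x\rangle\le g(-x)\le C\big(g(0)+g(x)\big).$$
Thus $g-C^{-1}\langle a-a',\cdot\rangle$ is bounded below. In other words,
$$a'+q(a-a')\in A_f,\qquad\text{where } q=1+C^{-1}>1.$$
Repeating this step with $a'$ fixed gives $a'+q^k(a-a')\in A_f$ for all $k\ge1$. Being convex, $A_f$ contains the ray from $a'$ through $a$. Exchanging $a$ and $a'$, we see that it contains the whole line. □

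**Corollary 3.1.** *Let $f\in\Gamma_d(\mathbb{R}^m)$.*

(1) *If $\inf f=-\infty$, then there is $v\in\mathbb{R}^m$ such that $\langle\nabla f(z),v\rangle=1$ for all $z\in\mathbb{R}^m$.*

(2) *If $\inf f>-\infty$, then there are an orthogonal projection $P$ and a number $b>0$ such that*
$$f(Pz)=f(z)\quad\text{and}\quad\|Pz\|\le f(z)+b\quad\text{for all }z\in\mathbb{R}^m. \tag{3.1}$$

*Proof.* (1) The affine subspace $A_f$ misses the origin, so it lies in a hyperplane $\{a:\langle a,v\rangle=1\}$. It contains every gradient of $f$.

(2) Now $0\in A_f$, so $A_f$ is a linear subspace. Let $P$ be the orthogonal projection onto it. Every gradient of $f$ is orthogonal to $z-Pz$, so $f(Pz)=f(z)$. The finitely many vectors $P\sigma$ with $\sigma\in\{-1,1\}^m$ belong to $A_f$. Hence there is $b>0$ such that $\langle\sigma,Pz\rangle=\langle P\sigma,z\rangle\le f(z)+b$ for all $\sigma$ and $z$. Finally, $\|Pz\|\le\max_\sigma\langle\sigma,Pz\rangle$. □

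**Remark 3.1.** Both statements also follow from the decompositions and quadratic lower bounds in [4, 8], so only their proof is at issue here. Some of its ingredients have precedents. In [8], a direction of linearity is obtained from a hyperplane containing all gradients. In [4, Lemma 2.3], the coefficients of a convex polynomial along a ray are bounded by its values on a segment, as part of a recession argument. A related quadrature argument appears in [1].

## 4 Application: global error bound results

### 4.1 Hölder type global error bound for a single convex polynomial

A second use of Lemma 2.1 gives the main theorem.

**Theorem 4.1.** *Let $f\in\Gamma_d(\mathbb{R}^m)$ with $[f\le0]\ne\emptyset$. Then there is $\tau>0$ such that*
$$\operatorname{dist}(x,[f\le0])\le\tau\max\big\{[f(x)]_+,\,[f(x)]_+^{1/d}\big\}\quad\text{for all }x\in\mathbb{R}^m. \tag{4.1}$$
*In particular, (1.1) holds.*

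*Proof.* Put $S=[f\le0]$. It suffices to consider points $x$ with $\epsilon:=f(x)>0$.

*Case 1: $\inf f=-\infty$.* With $v$ as in Corollary 3.1(1), we have $f(x-\epsilon v)=f(x)-\epsilon=0$. Hence $\operatorname{dist}(x,S)\le\|v\|\epsilon$.

*Case 2: $\inf f>-\infty$.* Take $P$ and $b$ as in (3.1). Let $y$ be the point of $S$ nearest to $x$, and let $h=x-y$. For $0<t\le1$, the point $y+th$ is closer to $x$ than $y$ is, so it lies outside $S$. By continuity $f(y)=0$, and by convexity
$$0\le f(y+th)\le\epsilon\quad\text{for }t\in[0,1].$$
The points $x-Ph$ and $y$ have the same image under $P$, so $x-Ph\in S$. For every $t\ge1$, (3.1) and Lemma 2.1 now give
$$t\operatorname{dist}(x,S)\le t\|Ph\|\le\|P(y+th)\|+\|Py\|\le f(y+th)+2b\le C\epsilon t^d+2b .$$
If $\epsilon\ge1$, take $t=1$ to get $\operatorname{dist}(x,S)\le(C+2b)\epsilon$. If $\epsilon<1$, take $t=\epsilon^{-1/d}$ to get $\operatorname{dist}(x,S)\le(C+2b)\epsilon^{1/d}$. This proves (4.1).

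Finally, $\kappa(m,d)\ge d$, so $\max\{s,s^{1/d}\}\le s+s^{1/\kappa(m,d)}$ for all $s\ge0$. Thus (4.1) implies (1.1). □

**Example 4.1.** Let $d$ be even and $f(x)=x_1^d$. Then $\operatorname{dist}(x,[f\le0])=f(x)^{1/d}$. So for even $d$, the exponent $1/d$ in (4.1) cannot be increased in any dimension.

### 4.2 Further consequences

The results of this subsection are not needed for Theorem 4.1. The first gives [5, Corollary 4.1 and Theorem 4.3] with exponent $1/d$. The reductions to a single inequality are those of [5].

**Corollary 4.1.** (1) *If $f\in\Gamma_d(\mathbb{R}^m)$ is bounded below, then it attains its infimum, and (4.1) holds for $f-\inf f$.*

(2) *If $f_1,\dots,f_r\in\Gamma_d(\mathbb{R}^m)$ are nonnegative and have a common zero, then (4.1) holds for $f=\max_i f_i$.*

*Proof.* (1) By (3.1), $f$ is coercive on the range of $P$ and takes all its values there. So the infimum is attained, and Theorem 4.1 applies to $f-\inf f$.

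(2) Apply Theorem 4.1 to $g=\sum_i f_i$, and use $0\le f\le g\le rf$. □

Recall that a convex function $f$ is *asymptotically well behaved* (AWB) if $f(x_k)\to\inf f$ whenever there are subgradients $x_k^*\in\partial f(x_k)$ with $x_k^*\to0$. The next result is [5, Theorems 3.2, 3.3 and 4.1(2), (3)].

**Corollary 4.2.** *Let $f$ be a convex polynomial on $\mathbb{R}^m$, or the maximum of finitely many convex polynomials that are each bounded below. Then $f$ is AWB. If also $f(x_0)<0$ for some $x_0$, then there is $\tau>0$ such that $\operatorname{dist}(x,[f\le0])\le\tau[f(x)]_+$ for all $x\in\mathbb{R}^m$.*

*Proof.* Suppose first that $f$ is a convex polynomial with $\inf f=-\infty$. Then $\|\nabla f\|\ge1/\|v\|$ by Corollary 3.1(1), so $f$ is vacuously AWB. The error bound is Case 1 above.

Otherwise $f=\max_{1\le i\le r}f_i$, where each $f_i$ satisfies (3.1) with a projection $P_i$ and a common $b$. Let $P$ be the orthogonal projection onto the sum of the ranges of the $P_i$. Then $P_iP=P_i$, and $\max_i\|P_i\cdot\|$ is a norm on the range of $P$. So there is $K>0$ such that
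$$f(Pz)=f(z)\quad\text{and}\quad\|Pz\|\le K(f(z)+b)\quad\text{for all }z\in\mathbb{R}^m.$$

Let $x_k^*\in\partial f(x_k)$ with $x_k^*\to0$, and fix $z$. Since $f(x_k+P(z-x_k))=f(z)$, we have
$$f(x_k)-f(z)\le\langle x_k^*,P(x_k-z)\rangle\le K\|x_k^*\|\big(f(x_k)+f(z)+2b\big).$$
Collecting the terms in $f(x_k)$ gives $\limsup_k f(x_k)\le f(z)$. As $z$ is arbitrary, $f$ is AWB.

For the error bound we follow Robinson's argument [7]. Let $f(x_0)=-\delta<0$ and $f(x)=\epsilon>0$, and put $\theta=\epsilon/(\epsilon+\delta)$. By convexity, $f(x+\theta P(x_0-x))=f(x+\theta(x_0-x))\le0$. Therefore
$$\operatorname{dist}(x,[f\le0])\le\theta\|P(x_0-x)\|\le\theta K(\epsilon+2b)\le K(1+2b/\delta)\,\epsilon. \qquad\square$$

## 5 Conclusions and remarks

We have proved Li's global error bound for every feasible convex polynomial inequality, with exponent $1/d$. Apart from differentiability, the assumption that $f$ is a polynomial enters only through the two applications of Lemma 2.1. The proof of Theorem 4.1 does not use the existence of a minimizer. It also never asks whether the Slater condition holds, because its estimate starts at a boundary point of the solution set.

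We have not treated the results of [5] on separable convex functions, or the extension to piecewise convex polynomials in [6]. The restriction on systems in Section 4.2 cannot simply be removed. By Shironin's example (see [5, Example 4.1]), the maximum of two convex polynomials may have no Hölder type global error bound, even under the Slater condition.
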